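# On the Efficiency of the Stick-Breaking Representation for Homogeneous NRMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy can be gained by replacing the stick-breaking representation of a homogeneous normalized random measure with independent increments (hNRMI) by any other. For an hNRMI with Lévy density $\rho$ and non-atomic base measure, we compare the expected total variation error left by $n$ sticks with the smallest expected error that $n$ atoms can achieve. The ratio is at most $1+\sqrt2$ if $\rho$ is nonincreasing, and at most $1.8193\ldots$ if $v\rho(v)$ is nonincreasing. These bounds hold for every $n$ and belong to a one-parameter family in which no constant can be lowered. When $\log\rho(v)$ is concave in $\log v$, as for the generalized Dirichlet and normalized generalized gamma processes, we find the supremum over $n$ for each individual process. Without shape restrictions, the worst ratio at level $n$ is $\frac12\log n+O(\log\log n)$. The upper bounds also hold a posteriori.

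**Keywords:** Bayesian nonparametrics, Ferguson–Klass representation, normalized random measure, sharp constant, size-biased permutation, stick-breaking, truncation error.

## 1 Introduction

Normalized random measures with independent increments (Regazzini et al., 2003) are discrete random probability measures $\tilde p=\sum_{j\ge1}\tilde p_j\delta_{Y_j}$. In the homogeneous case, Favaro et al. (2016), building on Perman et al. (1992), give the law of variables $V_i$ such that

$$\tilde p_j=V_j\prod_{i<j}(1-V_i).\tag{1}$$

This lists the weights in size-biased order. The series of Ferguson and Klass (1972) lists them in decreasing order, $\tilde p_{(1)}\ge\tilde p_{(2)}\ge\cdots$. In a remark in their Section 5, Favaro et al. point out that (1) may need very many terms, and they favor the decreasing order when one has to truncate. They do not quantify the advantage.

After $n$ terms the two series leave out the masses

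$$W_n=\prod_{i=1}^n(1-V_i),\qquad R_n=\sum_{j>n}\tilde p_{(j)}.$$

These are the total variation distances between $\tilde p$ and the two renormalized truncations. Every probability measure supported on $n$ points is at distance at least $R_n$ from $\tilde p$, even if it is chosen with full knowledge of $\tilde p$. Hence

$$Q_n=\mathbb E[W_n]\,/\,\mathbb E[R_n]\tag{2}$$

is the largest factor by which an $n$-atom approximation can reduce the expected error of (1).

Truncation has been studied from several directions. Campbell et al. (2019) give upper bounds on the errors of many representations, and Arbel and Prünster (2017) monitor the Ferguson–Klass error through moments. Lee et al. (2023) find the almost sure asymptotics of the unnormalized remainders of both series when $\rho(v)\sim cv^{-1-\sigma}$ at the origin, with $0<\sigma<1$.

For deterministic weights, (2) compares the fault probabilities of least-recently-used caching and optimal static caching. In that setting Jelenković (1999) showed that, as $n\to\infty$, it tends to

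$$\kappa(\sigma)=(1-\sigma)\,\Gamma(1-\sigma)^{1/\sigma}\tag{3}$$

for weights $p_j\sim cj^{-1/\sigma}$, and to $\kappa(0):=e^\gamma=1.7810\ldots$ for a class of light-tailed weights. Here $\gamma$ is Euler's constant. For arbitrary weights, Chung et al. (1988) prove the bound $\pi/2$ when the errors are first summed over all $n\ge0$. At a single level, the closest result we know is the analysis of $k$-means++ by Arthur and Vassilvitskii (2007). Their induction, applied to weighted equidistant points, gives $Q_n\le1+\sum_{j\le n}1/j$. This value is approached by $n$ equal weights together with a small, finely divided remainder.

In this paper we prove sharp bounds for hNRMIs that hold at every level. We determine the best constant for each class of Lévy densities with $v^{1+\sigma}\rho(v)$ nonincreasing. For $\sigma=0$ it is strictly larger than the value $e^\gamma$ suggested by the asymptotic results. Under a log-concavity condition, we show that Jelenković's limiting constants are upper bounds for every $n$. Finally, we show that the worst case over all Lévy densities is asymptotically one half of the worst case over all weight sequences.

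Section 2 fixes notation and Section 3 states the main results. Sections 4 and 5 treat the posterior and the consequences for simulation, and Section 6 concludes. The proofs are in Section 7.

## 2 Homogeneous NRMIs and their truncations

A *Lévy density* is a function $\rho\ge0$ on $(0,\infty)$ with $\int\min(v,1)\rho(v)\,dv<\infty$ and $\int\rho(v)\,dv=\infty$. The total mass parameter is absorbed into $\rho$. Let $(J_i)$ be a Poisson process with intensity $\rho$, let $T=\sum_iJ_i$, and let $(Y_i)$ be an independent i.i.d. sequence from a non-atomic law on a Polish space. The hNRMI with Lévy density $\rho$ is $\tilde p=T^{-1}\sum_iJ_i\delta_{Y_i}$, and we write $Q_n(\rho)$ for its ratio (2).

Set

$$\psi(t)=\int_0^\infty(1-e^{-tv})\rho(v)\,dv,\qquad N(x)=\int_x^\infty\rho(v)\,dv.$$

For $s>0$ let $t(s)=\psi^{-1}(s)$ and $x(s)=\inf\{x:N(x)\le s\}$. Then $N(x(s))=s$, and $x(\cdot)$ maps Lebesgue measure to $\rho(v)\,dv$. Define the decreasing functions

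$$g(s)=\psi'(t(s)),\qquad h(s)=\int_0^{x(s)}v\rho(v)\,dv=\int_s^\infty x(r)\,dr.$$

Let $g_u,h_u$ be the same functions for $\rho_u(v)=e^{-uv}\rho(v)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, so that $\Gamma_n$ has density $f_n(s)=s^{n-1}e^{-s}/(n-1)!$. The following identities come from the standard constructions of the two series.

**Lemma 1.** *For every $n\ge1$, $\mathbb E[TW_n]=\mathbb E[g(\Gamma_n)]$ and $\mathbb E[TR_n]=\mathbb E[h(\Gamma_n)]$. Moreover,*

$$\mathbb E[W_n]=\int_0^\infty e^{-\psi(u)}\,\mathbb E[g_u(\Gamma_n)]\,du,\qquad \mathbb E[R_n]=\int_0^\infty e^{-\psi(u)}\,\mathbb E[h_u(\Gamma_n)]\,du.\tag{4}$$

## 3 Efficiency of the stick-breaking representation

For $\sigma<1$, let $\mathcal M_\sigma$ be the class of Lévy densities for which $v^{1+\sigma}\rho(v)$ is nonincreasing. Thus $\mathcal M_{-1}$ consists of all nonincreasing Lévy densities, and $\mathcal M_0$ corresponds to self-decomposable total masses $T$. For $\lambda>\max(0,-\sigma)$ put

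$$\Phi_\sigma(\lambda)=\lambda\left\{\Gamma(2-\sigma)\left(1+\frac\sigma\lambda\right)\right\}^{1/\sigma},\qquad \Phi_0(\lambda)=\lambda e^{\gamma-1+1/\lambda},$$

and define

$$C(\sigma)=\min_\lambda\,\max\{1+\lambda,\ \Phi_\sigma(\lambda)\}.\tag{5}$$

**Proposition 1.** *Let $\sigma<1$. Then $Q_n(\rho)\le C(\sigma)$ for every $\rho\in\mathcal M_\sigma$ and every $n\ge1$. The constant is best possible:*

$$\lim_{n\to\infty}\ \sup_{\rho\in\mathcal M_\sigma}Q_n(\rho)=C(\sigma).$$

The logarithmic derivative of $\Phi_\sigma$ is $(\lambda+\sigma-1)/\{\lambda(\lambda+\sigma)\}$. So $\Phi_\sigma$ decreases from $+\infty$ to its minimum $\Phi_\sigma(1-\sigma)=\kappa(\sigma)$, and then increases. This leaves two cases in (5).

- If $\kappa(\sigma)\ge2-\sigma$, the minimizer is $\lambda=1-\sigma$ and $C(\sigma)=\kappa(\sigma)$.
- Otherwise the minimizer is the unique $\lambda<1-\sigma$ with $\Phi_\sigma(\lambda)=1+\lambda$, and $C(\sigma)=1+\lambda>\kappa(\sigma)$.

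In particular,

$$C(-1)=1+\sqrt2,\qquad C(0)=1.8193\ldots,\qquad C(1/2)=\pi/2.$$

In the second case a pure power is not extremal. The constant is approached by a power law together with a cloud of very small jumps, which use up sticks while removing almost no mass. A concavity assumption excludes such clouds.

Suppose that $y\mapsto\log\rho(e^y)$ is concave, with the value $-\infty$ allowed, and write its limiting slope at $-\infty$ as $-1-\sigma$. We call $\sigma$ the *index* of $\rho$. The two integral conditions on a Lévy density force $0\le\sigma<1$.

**Proposition 2.** *If $y\mapsto\log\rho(e^y)$ is concave and $\rho$ has index $\sigma$, then $Q_n(\rho)\le\kappa(\sigma)$ for every $n\ge1$, and $Q_n(\rho)\to\kappa(\sigma)$ as $n\to\infty$.*

Without a shape restriction, no constant bound is possible.

**Proposition 3.** *As $n\to\infty$, with the supremum taken over all Lévy densities,*

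$$\sup_\rho Q_n(\rho)=\tfrac12\log n+O(\log\log n).$$

The example behind the lower bound has about $n$ nearly equal jumps. Their number fluctuates by $\sqrt n$, and this is why $\log\sqrt n$ replaces the $\log n$ of deterministic weights. Most of the proof goes into showing that no other Lévy density does worse.

We now apply Proposition 2 to the two families treated by Favaro et al. (2016).

### 3.1 Generalized Dirichlet process

Here $\rho(v)=av^{-1}\sum_{j=1}^me^{-jv}$, with $a>0$ and $m$ a positive integer. The derivative of $\log\rho(v)$ with respect to $\log v$ is

$$-1+\frac{mv}{e^{mv}-1}-\frac{v}{1-e^{-v}}.$$

It is decreasing and tends to $-1$ as $v\to0$. Hence $\sup_nQ_n=e^\gamma$ for all $a$ and $m$. For the Dirichlet process ($m=1$), every $n$-atom approximation therefore has expected error at least $e^{-\gamma}\{a/(a+1)\}^n$.

### 3.2 Normalized generalized gamma process

Here $\rho(v)=av^{-1-\sigma}e^{-\tau v}/\Gamma(1-\sigma)$, with $a>0$, $\tau\ge0$ and $0<\sigma<1$. The same derivative is $-1-\sigma-\tau v$, so $\sup_nQ_n=\kappa(\sigma)$ for all $a$ and $\tau$. For the normalized inverse-Gaussian process this equals $\pi/2$.

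The function $\kappa$ decreases on $[0,1)$ from $e^\gamma$ to $1$. Monotonicity follows from

$$\log\kappa(\sigma)=\gamma+\sum_{j\ge1}\left\{\frac{\zeta(j+1)}{j+1}-\frac1j\right\}\sigma^j\tag{6}$$

and $\zeta(j+1)<1+1/j$. At a given large number of atoms, the relative loss from stick-breaking is thus smallest when the weights have the heaviest tails.

## 4 Posterior bounds

Let $X$ be a finite sample from $\tilde p$, with distinct values $X_1^*,\dots,X_k^*$. By Theorems 1 and 2 of James et al. (2009), there is a latent variable $U>0$ such that, given $X$ and $U=u$, $\tilde p$ is distributed as

$$\frac{T_u\,\tilde p_u+\sum_{j=1}^kJ_j^*\delta_{X_j^*}}{T_u+S},\qquad S=\sum_{j=1}^kJ_j^*.$$

Here $\tilde p_u$ and $T_u$ are the hNRMI and total mass built from $\rho_u$, and they are independent of the positive jumps $J_j^*$.

Keep the $k$ observed atoms and $n$ atoms of $\tilde p_u$. Let $W_n^*$ be the omitted mass when these are the first $n$ sticks of $\tilde p_u$, and $R_n^*$ the omitted mass when they are its $n$ largest atoms. No approximation supported on the observed values and $n$ further points has error below $R_n^*$.

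**Proposition 4.** *The ratio $\mathbb E[W_n^*\mid X]/\mathbb E[R_n^*\mid X]$ is at most $C(\sigma)$ under the hypothesis of Proposition 1, and at most $\kappa(\sigma)$ under that of Proposition 2. For an arbitrary Lévy density it is at most $\frac12\log n+O(\log\log n)$, uniformly in $\rho$ and $X$.*

## 5 Consequences for simulation

Draw one observation from $\tilde p$. Let $Z$ be the position of its atom in the stick-breaking order, and $Z^\downarrow$ its position in the decreasing order. Then $\mathbb P(Z>n)=\mathbb E[W_n]$ and $\mathbb P(Z^\downarrow>n)=\mathbb E[R_n]$. For $\rho\in\mathcal M_\sigma$, summation by parts gives

$$\mathbb E[\phi(Z)]\le C(\sigma)\,\mathbb E[\phi(Z^\downarrow)]$$

for every nonnegative nondecreasing cost $\phi$. In these classes, reordering the weights cannot make an infinite moment of the number of generated atoms finite.

A bounded ratio of errors does not bound the ratio of the numbers of atoms needed for a given error. For the normalized $\sigma$-stable process,

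$$\mathbb E[W_n]=\prod_{i=1}^n\frac{i\sigma}{1+(i-1)\sigma}\sim\Gamma(1/\sigma)\,n^{1-1/\sigma}.$$

By Proposition 2, as the target error tends to zero, the ratio of the two truncation levels tends to $\kappa(\sigma)^{\sigma/(1-\sigma)}$. This is $\pi/2$ at $\sigma=1/2$, but it diverges as $\sigma\to1$.

## 6 Concluding remarks

For the generalized Dirichlet and normalized generalized gamma processes, no representation reduces the expected truncation error of stick-breaking by more than a factor $e^\gamma$, at any level and for any parameters. A constant bound persists under monotonicity of the Lévy density and fails in general.

These results concern the mean error of the random measure. They do not compare the work needed to generate each atom, or the laws of whole samples. We have not determined the second-order term in Proposition 3.

## 7 Proofs

### 7.1 Proof of Lemma 1

Following Perman et al. (1992), give each jump $J_i$ an independent exponential clock of rate $J_i$. The clocks ring in size-biased order, and the pairs (jump, time) form a Poisson process with intensity $ve^{-tv}\rho(v)$. The ringing times are therefore distributed as $(t(\Gamma_j))$. Given these times, the $j$th jump has mean $-(\psi''/\psi')(t(\Gamma_j))=-g'(\Gamma_j)$. Since $g(\infty)=0$,

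$$\mathbb E[TW_n]=\mathbb E\sum_{j>n}\{-g'(\Gamma_j)\}=\mathbb E\int_{\Gamma_n}^\infty\{-g'(r)\}\,dr=\mathbb E[g(\Gamma_n)].$$

The ranked jumps are distributed as $(x(\Gamma_j))$, and the same computation gives $\mathbb E[TR_n]=\mathbb E[h(\Gamma_n)]$.

For (4), write $W_n=\int_0^\infty e^{-uT}TW_n\,du$, and likewise for $R_n$. Under the change of measure with density $e^{\psi(u)-uT}$, the jumps form a Poisson process with intensity $\rho_u$. The first part then applies. □

### 7.2 A family of test functions

The next two proofs count sign changes, a classical method for integral inequalities (Karlin and Novikoff, 1963).

Fix $s>0$. Multiplying all jumps by a constant preserves $g(s)/h(s)$ and the hypotheses of Propositions 1 and 2, so we may assume $x(s)=1$. Write $t,g,h$ for the values at $s$, and set

$$b_t(v)=1-e^{-tv}-\mathbb 1_{\{v>1\}}.$$

Then $\int b_t\rho=\psi(t)-N(1)=0$. Since $(1-v)b_t(v)\ge0$,

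$$g-h=-\int vb_t(v)\rho(v)\,dv=\int(1-v)b_t(v)\rho(v)\,dv\ge0.\tag{7}$$

For real $\lambda$ and $C$, let

$$q(v)=tve^{-tv}+\lambda b_t(v)-Ctv\,\mathbb 1_{\{v\le1\}},$$

so that $\int q\rho=t(g-Ch)$. With the decreasing function $\omega(z)=\int_0^1e^{-rz}dr$,

$$q(v)=\begin{cases}tv\,\{e^{-tv}+\lambda\omega(tv)-C\},&v\le1,\\ (tv-\lambda)e^{-tv},&v>1.\end{cases}\tag{8}$$

For $\sigma<1$, $t>0$ and $\pi_\sigma(v)=v^{-1-\sigma}$, direct integration gives

$$\int_0^1v\pi_\sigma=\frac1{1-\sigma},\qquad \int_0^\infty tve^{-tv}\pi_\sigma=\Gamma(1-\sigma)t^\sigma,\qquad \int_0^\infty b_t\pi_\sigma=\beta_\sigma(t).\tag{9}$$

Here $\beta_\sigma(t)=\{\Gamma(1-\sigma)t^\sigma-1\}/\sigma$ and $\beta_0(t)=\gamma+\log t$. In all cases

$$t\beta_\sigma'(t)=1+\sigma\beta_\sigma(t)=\Gamma(1-\sigma)t^\sigma>0.$$

### 7.3 Proof of Proposition 1

Let $\lambda$ be the minimizer in (5) and $C=C(\sigma)$. Recall that $\lambda\le1-\sigma$, that $C=\Phi_\sigma(\lambda)\ge1+\lambda$, and that either $\lambda=1-\sigma$ or $C=1+\lambda$.

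*Upper bound.* By (9),

$$\int q\pi_\sigma=\frac{t\{F(t)-C\}}{1-\sigma},\qquad F(t)=(1-\sigma)\,\frac{1+(\sigma+\lambda)\beta_\sigma(t)}{t}.$$

The derivative $F'(t)$ has the sign of $\sigma+\lambda-1-(1-\sigma)(\sigma+\lambda)\beta_\sigma(t)$, which decreases in $t$. It vanishes at $t_*=\lambda/\Phi_\sigma(\lambda)$, where

$$\beta_\sigma(t_*)=-\frac{1-\sigma-\lambda}{(1-\sigma)(\sigma+\lambda)},\qquad F(t_*)=\frac\lambda{t_*}=C.\tag{10}$$

Hence $\int q\pi_\sigma\le0$ for every $t$, with equality at $t_*$.

Since $C\ge1+\lambda$, (8) shows that $q\le0$ on $(0,v_0)$ and $q\ge0$ on $(v_0,\infty)$, where $v_0=\max(1,\lambda/t)$. If $k=\rho/\pi_\sigma$ is nonincreasing, then

$$t(g-Ch)=\int qk\pi_\sigma\le k(v_0)\int q\pi_\sigma\le0.$$

Thus $g(s)\le Ch(s)$ for all $s$. The same holds for every $\rho_u$, because $\rho_u\in\mathcal M_\sigma$. Now (4) gives $Q_n\le C$.

*Sharpness.* Let $d=-\beta_\sigma(t_*)/t_*$. By (10), $d\ge0$ and $(1+\lambda-C)d=0$. Fix $\alpha\in(\max(\sigma,0),1)$. For $0<\varepsilon<1$ define

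$$\rho^\varepsilon(v)=v^{-1-\sigma}\mathbb 1_{\{v<1/\varepsilon\}}+(d+\varepsilon)(1-\alpha)\varepsilon^{\alpha-1}v^{-1-\alpha}\mathbb 1_{\{v<\varepsilon\}}.$$

This Lévy density belongs to $\mathcal M_\sigma$, and its second term has first moment $d+\varepsilon$. Take $s=\int_1^\infty\rho^\varepsilon$, so that $x(s)=1$.

For each $t>0$, $\int b_t\rho^\varepsilon\to\beta_\sigma(t)+td$ as $\varepsilon\to0$. These functions are strictly increasing in $t$, and the limit vanishes at $t_*$. Hence $t(s)\to t_*$, and

$$g(s)\to\bar g=\Gamma(1-\sigma)t_*^{\sigma-1}+d,\qquad h(s)\to\bar h=\frac1{1-\sigma}+d.$$

Since $\int q\pi_\sigma=0$ at $t_*$,

$$t_*(\bar g-C\bar h)=-\lambda\beta_\sigma(t_*)+(1-C)t_*d=(1+\lambda-C)t_*d=0.$$

So $g(s)/h(s)\to C$.

Now fix $\varepsilon$ and the corresponding $s,g,h$, and let $\mu=\int v\rho^\varepsilon$. Consider the Lévy density $a\rho^\varepsilon$ with $a=n/s$. Its functions are $ag(\cdot/a)$ and $ah(\cdot/a)$. Its total mass has mean $a\mu$ and variance $O(a)$. Since $0\le W_n\le1$, Lemma 1 gives

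$$\big|\mu\,\mathbb E[W_n]-\mathbb E[g(s\Gamma_n/n)]\big|\le\mathbb E|T/a-\mu|\to0.$$

The function $g$ is bounded and continuous, so $\mu\,\mathbb E[W_n]\to g(s)$. In the same way $\mu\,\mathbb E[R_n]\to h(s)$. Thus $Q_n(a\rho^\varepsilon)\to g(s)/h(s)$ as $n\to\infty$, and letting $\varepsilon\to0$ completes the proof. □

### 7.4 Proof of Proposition 2

*Upper bound.* Each $\rho_u$ satisfies the hypothesis with the same index. By (4), it suffices to prove $g\le\kappa(\sigma)h$ in the setting of Section 7.2.

By concavity $k=\rho/\pi_\sigma$ is nonincreasing, and $k(1)>0$ because $N(1)>0$. The function $b_t$ is positive on $(0,1]$ and negative afterwards, so $0=\int b_t\rho\ge k(1)\beta_\sigma(t)$. The zero of $\beta_\alpha$ is $\vartheta_\alpha=\Gamma(1-\alpha)^{-1/\alpha}$, with $\vartheta_0=e^{-\gamma}$. We have shown that $t\le\vartheta_\sigma$. Since $\vartheta_\alpha$ is continuous in $\alpha$ and tends to $0$ as $\alpha\to1$, there is $\alpha\in[\sigma,1)$ with $t=\vartheta_\alpha$.

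Let $\rho^*=(1-\alpha)h\,\pi_\alpha$. By (9), both $b_t(v)$ and $v\mathbb 1_{\{v\le1\}}$ integrate to zero against $\rho-\rho^*$. Also $\int ve^{-tv}\rho^*=\kappa(\alpha)h$. So for all real $\lambda$ and $C$,

$$\int q\,(\rho-\rho^*)=t\{g-\kappa(\alpha)h\}.\tag{11}$$

By concavity, $\{\rho\ge\rho^*\}$ is an interval, with endpoints $0\le v_1\le v_2\le\infty$. Since $\int_0^1v(\rho-\rho^*)=0$, we have $v_1<\min(v_2,1)$. We show that (11) is nonpositive by considering three cases.

(a) If $1\le v_2<\infty$, take $\lambda=tv_2$ and $C=e^{-tv_1}+\lambda\omega(tv_1)$. By (8), $q\le0$ on $(v_1,v_2)$ and $q\ge0$ outside $[v_1,v_2]$. Hence $q(\rho-\rho^*)\le0$ almost everywhere.

(b) If $v_2<1$, regard $e^{-z}$ as a function of $\omega(z)$. Its derivative is $1/\int_0^1re^{(1-r)z}dr$, which is positive and increases with $\omega(z)$. The function is therefore increasing and convex. Let $C-\lambda\omega$ be its chord through the points $z=tv_1$ and $z=tv_2$. Then $\lambda<0$, and (8) gives the same signs as in (a).

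(c) If $v_2=\infty$, consider $b_t(v)-\omega(tv_1)tv\mathbb 1_{\{v\le1\}}$. It is positive on $(0,v_1)$, negative on $(v_1,\infty)$, and integrates to zero against $\rho-\rho^*$. Hence $\rho=\rho^*$ almost everywhere.

In all cases $g\le\kappa(\alpha)h$, and $\kappa(\alpha)\le\kappa(\sigma)$ by (6).

*The limit.* We drop the normalization $x(s)=1$. As $s\to\infty$, $x=x(s)\to0$ and $\rho(xv)/\rho(x)\to\pi_\sigma(v)$. Fix $\sigma'\in(\sigma,1)$. For small $x$, concavity bounds this ratio by $\pi_{\sigma'}(v)$ on $(0,1)$ and by $\pi_\sigma(v)$ on $(1,\infty)$. Dominated convergence gives

$$\int b_z(v)\,\frac{\rho(xv)}{\rho(x)}\,dv\to\beta_\sigma(z)\qquad(z>0).$$

The left side increases in $z$ and vanishes at $z=t(s)x(s)$. So $t(s)x(s)\to\vartheta_\sigma$. Dominated convergence and (9) then give $g(s)/h(s)\to\kappa(\sigma)$. Applied to $\rho_u$, this yields

$$g_u(s)/h_u(s)\to\kappa(\sigma)\qquad\text{for each }u>0.\tag{12}$$

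To integrate over $u$, note that $g_u(s)=g(s+\psi(u))$. The function $k_0(v)=v\rho(v)$ is nonincreasing, with a limit $c\in(0,\infty]$ at $0$. We have

$$t\psi'(t)=\mathbb E[k_0(\Gamma_1/t)],\qquad -t^2\psi''(t)=\mathbb E[k_0(\Gamma_2/t)]\le t\psi'(t),$$

and both expressions tend to $c$ as $t\to\infty$. It follows that $\psi(u)/\log u\to c$ and that

$$-(\log g)'(s)=-\frac{\psi''(t(s))}{\psi'(t(s))^2}\to\frac1c,$$

where $1/\infty=0$. Thus $g_u(s)/g(s)\to e^{-\psi(u)/c}$.

Put $\theta=\max(0,1/c-1/2)$. For all large $s$ and all $u$, using (7),

$$h_u(s)\le g_u(s)\le g(s)e^{-\theta\psi(u)}.$$

Since $(1+\theta)c>1$, the function $e^{-(1+\theta)\psi}$ is integrable. Let

$$G(s)=\int_0^\infty e^{-\psi(u)}g_u(s)\,du,\qquad H(s)=\int_0^\infty e^{-\psi(u)}h_u(s)\,du.$$

Dividing both by $g(s)$ and using (12) and dominated convergence gives $G(s)/H(s)\to\kappa(\sigma)$.

Finally, $Q_n=\int f_nG/\int f_nH$ by (4). For any fixed $s_0>0$,

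$$\int_0^{s_0}f_nH\le\int_0^{s_0}f_nG\le\frac{s_0^{n-1}}{(n-1)!}\,\mathbb E[W_1],\qquad \int_{s_0}^\infty f_nH\ge\frac{(2s_0)^{n-1}}{(n-1)!}\int_{2s_0}^\infty e^{-s}H(s)\,ds.$$

The interval $(0,s_0)$ is therefore negligible as $n\to\infty$, and $Q_n\to\kappa(\sigma)$. □

### 7.5 Proof of Proposition 3: the lower bound

In this section and the next, $n$ is large,

$$\Lambda=\log n,\qquad\Delta=\Lambda\sqrt n,$$

and all implied constants are absolute. Take $\rho=\rho^{(1)}+\rho^{(2)}$, where

$$\rho^{(1)}(v)=n^2\,\mathbb 1_{\{1<v<1+1/n\}},\qquad \rho^{(2)}(v)=\tfrac12\Delta\sqrt n\,v^{-3/2}\,\mathbb 1_{\{v<1/n\}}.$$

The first part has mass $n$, and the second has first moment $\Delta$. Thus $h(s)\le\Delta+2|s-n|$.

Let $t_0=\Lambda/2-2\log\Lambda$ and $t=t(s)$. Since $\psi(t)=s$,

$$g(s)\ge\int e^{-tv}\rho^{(1)}=n-s+\int(1-e^{-tv})\rho^{(2)}.$$

If $t\ge t_0$, the last integral is at least $\Delta t_0(1-t_0/n)$. If $t<t_0$, the first integral is at least

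$$ne^{-t_0(1+1/n)}=\Delta\Lambda e^{-t_0/n}\ge\Delta t_0(1-t_0/n).$$

In both cases $g(s)\ge\Delta t_0-O(\sqrt n)-|s-n|$.

Let $\mu=\mathbb E[T]$. We have $\mathbb E|\Gamma_n-n|\le\sqrt n$ and $\mathbb E|T-\mu|\le(\int v^2\rho)^{1/2}=O(\sqrt n)$. Since $W_n$ and $R_n$ lie in $[0,1]$, Lemma 1 gives

$$\mu\,\mathbb E[W_n]\ge\Delta t_0-O(\sqrt n),\qquad\mu\,\mathbb E[R_n]\le\Delta+O(\sqrt n).$$

Hence $Q_n(\rho)\ge\frac12\log n-2\log\log n-O(1)$. □

### 7.6 Proof of Proposition 3: the upper bound

Write $f=f_n$, $A=\int fg$ and $B=\int fh$. Every $\rho_u$ with $u>0$ has a finite first moment. By (4), it suffices to prove

$$A\le\{\Lambda/2+O(\log\Lambda)\}\,B\tag{13}$$

for Lévy densities with a finite first moment. For these, $A$ and $B$ are finite.

Near the mode of $f$ and above it, a pointwise bound gives the factor $\Lambda/2$. Further below the mode it gives only $\Lambda$, and we recover the missing half by averaging over windows.

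**Step 1: pointwise bounds.** With $t=t(s)$, the identity $\psi(t)=s$ reads

$$\int_0^se^{-tx(r)}dr=\int_s^\infty(1-e^{-tx(r)})\,dr.\tag{14}$$

The right side is at most $t\,h(s)$. Let $K=40\log\Lambda$ and

$$E_s=\{r\in(0,s):t(s)x(r)>K\},\qquad D(s)=\int_{E_s}e^{-t(s)x(r)}dr.$$

We have $g(s)\le h(s)+\int_0^sx(r)e^{-tx(r)}dr$, and $ze^{-z}\le Le^{-L}$ for $z\ge L\ge1$. Split the last integral according to the size of $tx(r)$. For any $L\ge1$ this gives the two bounds

$$g(s)\le(1+L)h(s)+Le^{-L}\frac{s}{t(s)},\tag{15}$$

$$g(s)\le(1+K)h(s)+L\frac{D(s)}{t(s)}+Le^{-L}\frac{s}{t(s)}.\tag{16}$$

To control the last term, let $p\ge2$ satisfy $p(p-1)\ge n$, and put $\tilde s=(1-1/p)s$. Since $t'=1/g$ is increasing, $t(s)\ge(s-\tilde s)/g(\tilde s)$. That is, $s/t(s)\le p\,g(\tilde s)$. For $s>\max(0,n-1-p)$,

$$\frac{f(s)}{f(\tilde s)}\le\exp\left(\frac{n-1}{p-1}-\frac sp\right)\le e^2.$$

Therefore

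$$\int_{\max(0,n-1-p)}^\infty f(s)\,\frac{s}{t(s)}\,ds\le2e^2pA.\tag{17}$$

**Step 2: splitting the range.** On $(0,n-1)$ define the increasing functions

$$y(s)=\log f(s),\qquad\ell(s)=\frac1{y'(s)}=\frac{s}{n-1-s}.$$

Let $s_1=n-1-\Delta$ and $y_0=y(s_1)-2$. On $(0,s_1]$,

$$\ell(s)\le s/\Delta,\qquad0<\ell'(s)=\frac{n-1}{(n-1-s)^2}\le\Lambda^{-2}.\tag{18}$$

Set $\chi(s)=\min\{1,(y_0-y(s))_+/\Lambda\}$ for $s\le s_1$, and $\chi(s)=0$ for $s>s_1$. Since $y(s_1)-y(s_1-\Delta)\ge\Delta^2/n=\Lambda^2$, we have $\chi=1$ on $(0,n-1-2\Delta]$.

To bound $\int(1-\chi)fg$, use (15) and (17) with $p=2\Delta$. To bound $\int\chi fg$, use (16) and (17) with $p=n$. In both cases take $L=\log p+2\log\Lambda$, so that $pLe^{-L}=O(1/\Lambda)$. Adding the results,

$$A\le\frac\Lambda2\int(1-\chi)fh+(\Lambda+2\log\Lambda)\int\chi\,\frac{fD}{t}+O(\log\Lambda)\,B+O(1/\Lambda)\,A.$$

The last term can be absorbed on the left. So (13) will follow from

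$$\int\chi\,\frac{fD}{t}\le\frac12\int\chi fh+O(1/\Lambda)\,B.\tag{19}$$

**Step 3: a local inequality.** For $c\ge1$ let

$$M_c(z)=\frac{e^z-e^{-c}}{e-e^{-c}}\quad(-c\le z\le1),\qquad I_c=\int_{-c}^1M_c(1-\log M_c)\,dz.$$

As $c\to\infty$, $M_c(z)$ increases to $e^{z-1}$, and $I_c$ increases to $\int_{-\infty}^1e^{z-1}(2-z)\,dz=2$. Fix an absolute constant $c$ with $(I_c-1)(e-e^{-c})>2.6$.

Let $s\le s_1$ satisfy $y(s)\le y_0$, and write $\ell,t,D$ for the values at $s$. Put $r_-=s-c\ell$ and $r_+=s+\ell$. We claim that

$$\frac{f(s)\,\ell\,(D+\ell)}{t}\le\frac25\int_{r_-}^{r_+}fh.\tag{20}$$

By (18), $r_->0$. Also $r_+<s_1$, because $2\le y(s_1)-y(s)\le(s_1-s)/\ell$. By (18) again,

$$y(r)-y(s)=\frac{r-s}{\ell}+O(\Lambda^{-2})\qquad(r_-\le r\le r_+).\tag{21}$$

The left side of (14) is at least $D+\int_{r_-}^se^{-tx(r)}dr-c\ell e^{-K}$. Its right side is at most $\ell-\int_s^{r_+}e^{-tx(r)}dr+t\,h(r_+)$. Hence

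$$D-(1+ce^{-K})\ell\le t\,h(r_+)-\int_{r_-}^{r_+}e^{-tx(r)}dr.$$

Apply the tangent inequality $e^{-z}\ge M(1-\log M)-Mz$, with $z=tx(r)$ and $M=M(r)=M_c((r-s)/\ell)$. Then integrate by parts, using $h'=-x$:

$$\begin{aligned}D+(I_c-1-ce^{-K})\ell&\le t\left\{h(r_+)+\int_{r_-}^{r_+}M(r)x(r)\,dr\right\}\\&=\frac{t}{\ell\,(e-e^{-c})}\int_{r_-}^{r_+}e^{(r-s)/\ell}h(r)\,dr.\end{aligned}$$

Since $I_c\le2$, the left side is at least $(I_c-1-ce^{-K})(D+\ell)$. By (21), $e^{(r-s)/\ell}=\{1+O(\Lambda^{-2})\}f(r)/f(s)$. The choice of $c$ now gives (20) for all $n$ above an absolute threshold.

**Step 4: one window.** For $z\le y_0$ let

$$\mathcal I_z=\{s\le s_1:z-\Lambda\le y(s)\le z\}.$$

Let $B_z$ be the integral of $fh$ over the larger interval

$$\{s\le s_1:z-\Lambda-c-1\le y(s)\le z+c+1\}.$$

By (21), the integral in (20) is at most $B_z$ for every $s\in\mathcal I_z$. We claim that

$$\int_{\mathcal I_z}\frac{fD}{t}\le\frac12B_z.\tag{22}$$

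Call $s\in\mathcal I_z$ *heavy* if $D(s)>\Lambda^{-2}\ell(s)$. By (20), $f\ell^2/t\le B_z$ on $\mathcal I_z$. Also $\int_{\mathcal I_z}ds/\ell(s)=\Lambda$. So the points that are not heavy contribute at most $B_z/\Lambda$ to (22).

Let $\bar s$ be heavy, and write $\bar t,\bar\ell,\bar D$ for the values there. Restricting the following integral to $E_{\bar s}$ gives

$$\psi(\bar t)-\psi(0.9\,\bar t)=\int_0^\infty\left(e^{-0.9\bar tx(r)}-e^{-\bar tx(r)}\right)dr\ge(e^{K/10}-1)\bar D\ge\Lambda\bar\ell.$$

Now let $s\in\mathcal I_z$ with $s\le\bar s$. We bound each factor of $fD/t$.

- Since $\ell$ is increasing, $\bar s-s\le\Lambda\bar\ell$. The preceding display then gives $t(s)\ge0.9\,\bar t$.
- Since $E_s\subset E_{\bar s}$, we have $D(s)-\bar D\le\int_0^\infty(e^{-t(s)x(r)}-e^{-\bar tx(r)})\,dr=\bar s-s$.
- Since $\log f$ is concave, $f(s)\le f(\bar s)e^{-(\bar s-s)/\bar\ell}$.

Combining these with (20) at $\bar s$,

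$$\int_{\mathcal I_z\cap(0,\bar s]}\frac{fD}{t}\le\frac{10}{9}\,\frac{f(\bar s)}{\bar t}\int_0^\infty e^{-w/\bar\ell}(\bar D+w)\,dw=\frac{10}9\,\frac{f(\bar s)\,\bar\ell\,(\bar D+\bar\ell)}{\bar t}\le\frac49B_z.$$

Taking the supremum over heavy $\bar s$ shows that the heavy points contribute at most $\frac49B_z$. Since $\frac49+\frac1\Lambda\le\frac12$ for large $n$, this proves (22).

**Step 5: averaging.** Integrate (22) over $z\in(-\infty,y_0]$ against $dz/\Lambda$. On the left, a point $s$ receives weight exactly $\chi(s)$. In the integrals $B_z$ it receives weight at most $\chi(s)+(2c+2)/\Lambda$. This proves (19), and hence (13). □

### 7.7 Proof of Proposition 4

Condition on $X$ and $U=u$. Write $1/(T_u+S)=\int_0^\infty e^{-w(T_u+S)}dw$ and use the independence of $S$. The change of measure in Lemma 1 gives

$$\mathbb E[W_n^*\mid X,u]=\int_0^\infty\mathbb E[e^{-wS}\mid X,u]\;e^{\psi(u)-\psi(u+w)}\;\mathbb E[g_{u+w}(\Gamma_n)]\,dw.$$

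The same formula holds for $R_n^*$, with $h_{u+w}$ in place of $g_{u+w}$. Sections 7.3, 7.4 and 7.6 bound $\mathbb E[g_{u+w}(\Gamma_n)]$ by the stated multiples of $\mathbb E[h_{u+w}(\Gamma_n)]$, uniformly in $u$ and $w$. Integrating over $w$, and then over the law of $U$ given $X$, completes the proof. □
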